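# A short proof of the performance guarantee for budget constrained feature selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-monotonic feature selection chooses a prescribed number of features by solving a Multiple Kernel Learning (MKL) relaxation and keeping the features with the highest scores. Yang, Xu, Lyu, and King bounded the approximation ratio of this method by $1/(1-\rho)$, where $\rho$ is an eigenvalue determined by the features tied at the selection threshold. Their proof uses semidefinite duality, KKT conditions and Schur complements. We give a short, self-contained proof that uses none of these. Rounding changes only the tied coordinates, and the bound then follows by multiplying the SVM variable by $1-\rho$. We also extend the argument to regression, show that the constant is sharp, and show that a label factor omitted from the printed statement is necessary.

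**Keywords:** Feature selection; Multiple kernel learning; Budget constraint; Performance guarantee

## 1. Introduction

Limits on storage, computation or measurement often fix the number of features that a predictor may use. The best subset of a given size need not be contained in the best subset of a larger size, so a single ranking cannot serve every budget. Xu, Jin, Ye, Lyu, and King (2009) therefore proposed *non-monotonic* feature selection, in which the scores come from an MKL problem that depends on the budget.

In this paper, we study the main guarantee for that method, Theorem 4 of Yang, Xu, Lyu, and King (2015). It compares the Support Vector Machine (SVM) objective of the selected subset with that of the best subset of the same size. The only earlier proof known to us is the one in their Appendices A–C. It starts from a semidefinite formulation, derives its dual and KKT conditions, and uses them to describe the relaxed solution. It then expresses the objective through a matrix inverse, splits a Schur complement inequality into two, and tunes the splitting parameter.

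Several other works analyze related methods. Pilanci, Wainwright, and El Ghaoui (2015) characterized when Boolean relaxations of sparse learning problems are exact. Bertsimas, Pauphilet, and Van Parys (2020) explained this criterion through saddle points and the ordering of scores. Paul, Magdon-Ismail, and Drineas (2014) deduced preservation of the SVM margin from a spectral approximation of the kernel. For sparse ridge regression, Yi and Li (2026) obtained an approximation ratio by bounding the factor by which the regularizer grows. These results concern exactness or other selection rules.

We prove the guarantee directly from the definition of the SVM objective, in two steps:

1. The rounded and relaxed solutions agree outside the tied features.
2. Consequently, rounding retains at least a fraction $c=1-\rho$ of the quadratic form. Substituting $c\beta$ for the SVM variable $\beta$ turns this into the guarantee in one line.

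The first statement is contained in Corollary 1 of Yang et al. (2015), and we reprove it in full. We use two classical ideas to do so: the threshold formula for a sum of largest entries (see Ogryczak & Tamir, 2003), and the perturbation argument for games with a unique best response (see Karlin, 1959; Danskin, 1966). Rescaling an SVM together with its kernel is also familiar; Gai, Chen, and Zhang (2010) discuss the effect of scaling in MKL. Our contribution is the observation that these devices replace the whole semidefinite argument with no loss in the bound.

Section 2 contains the complete proof. Sections 3 and 4, on which it does not depend, treat regression and two synthetic examples. Section 5 concludes.

## 2. Performance guarantee via rescaling

We first recall the selection problem and the algorithm. We then identify the coordinates that rounding can change and deduce the guarantee.

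Let $\mathbf y\in\{-1,+1\}^N$ be the labels, with both classes present, and let $\mathbf x_1,\dots,\mathbf x_d\in\mathbb R^N$ be the features. Fix $C>0$, $\tau\ge0$ and a budget $m\in\{1,\dots,d\}$. Write $\circ$ for the entrywise product and $\mathbf K_i=\mathbf x_i\mathbf x_i^\top$. For feature weights $\mathbf q$, put

$$\mathbf G_i=\mathbf K_i\circ\mathbf y\mathbf y^\top=(\mathbf x_i\circ\mathbf y)(\mathbf x_i\circ\mathbf y)^\top\succeq0,\qquad \mathbf M(\mathbf q)=\tau\mathbf I+\sum_{i=1}^d q_i\mathbf G_i .$$

The SVM objective and its optimal value are

$$L(\mathbf q,\beta)=2\,\mathbf 1^\top\beta-\beta^\top\mathbf M(\mathbf q)\beta,\qquad \omega(\mathbf q)=\max_{\beta\in\mathcal F}L(\mathbf q,\beta),\tag{1}$$

where $\mathcal F=\{\beta:\mathbf y^\top\beta=0,\ 0\le\beta\le C\}$. This set is compact and convex, and it contains the origin.

Let $\mathcal D=\{\mathbf q\in[0,1]^d:\mathbf 1^\top\mathbf q=m\}$. We have $\omega>0$ on $\mathcal D$, as is seen by taking a small nonzero $\beta\in\mathcal F$. Fix any solutions of the selection problem and of its relaxation:

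$$\tilde{\mathbf p}^*\in\arg\min_{\mathbf q\in\mathcal D\cap\{0,1\}^d}\omega(\mathbf q),\qquad \mathbf p^*\in\arg\min_{\mathbf q\in\mathcal D}\omega(\mathbf q).\tag{2}$$

The *score* of feature $i$ at $\beta$ is $s_i(\beta)=\beta^\top\mathbf G_i\beta$. The algorithm obtains its scores from the problem

$$\begin{aligned}\max_{\alpha,\lambda,\gamma}\quad&2\,\mathbf 1^\top\alpha-\tau\alpha^\top\alpha-m\lambda-\mathbf 1^\top\gamma\\ \text{s.t.}\quad&\alpha\in\mathcal F,\quad\gamma\ge0,\quad s_i(\alpha)\le\lambda+\gamma_i,\quad i=1,\dots,d.\end{aligned}\tag{3}$$

**Algorithm 1** (Xu et al., 2009; Yang et al., 2015).

- Take $\alpha$ from any optimal solution of Eq. (3).
- Return the indicator vector $\mathbf p$ of $m$ features with the highest scores $s_i(\alpha)$, breaking ties arbitrarily.

Let $\theta$ be the $m$th highest of these scores, and let $\mathcal B=\{i:s_i(\alpha)=\theta\}$ be the set of tied features. Define

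$$\mathbf M=\mathbf M(\mathbf p^*),\qquad \mathbf B=\sum_{j\in\mathcal B}p_j^*\mathbf G_j,\qquad \rho=\sigma_{\max}(\mathbf M^{-1/2}\mathbf B\mathbf M^{-1/2}),\tag{4}$$

where $\sigma_{\max}$ denotes the largest eigenvalue. As in the original theorem, this definition presupposes $\mathbf M\succ0$, which we assume in this section. Since $0\preceq\mathbf B\preceq\mathbf M$, we have $0\le\rho\le1$. When $\tau>0$, both $\mathbf M\succ0$ and $\rho<1$ hold automatically.

**Remark.** Eq. (4) uses the matrix $\mathbf B$ for which Yang et al. (2015, Appendix C) give their proof. Their printed statement has $\mathbf K_j$ in place of $\mathbf K_j\circ\mathbf y\mathbf y^\top$. This must be a misprint, since the bound is false with that reading (Proposition 2).

The following lemma confines the effect of rounding to $\mathcal B$.

**Lemma 1.** *We have $p_i=p_i^*$ for every $i\notin\mathcal B$.*

**Proof.** First, we eliminate $\lambda$ and $\gamma$ from Eq. (3). Fix $\beta\in\mathcal F$, and let $\mathbf q$ indicate $m$ features with the highest scores at $\beta$. Every feasible $(\beta,\lambda,\gamma)$ satisfies

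$$m\lambda+\mathbf 1^\top\gamma\ \ge\ \sum_iq_i(\lambda+\gamma_i)\ \ge\ \sum_iq_is_i(\beta).$$

Equality holds for the feasible choice in which $\lambda$ is the $m$th highest score and $\gamma_i=q_i(s_i(\beta)-\lambda)$. The best value of Eq. (3) at $\beta$ is thus $L(\mathbf q,\beta)$. By optimality of $\alpha$,

$$L(\mathbf p,\alpha)\ge L(\mathbf q,\beta).\tag{5}$$

Second, we choose $\beta$ so that $L(\mathbf q,\beta)\ge\omega(\mathbf p^*)$. Take the maximizer of $L(\mathbf p^*,\cdot)$ on $\mathcal F$, which is unique because $\mathbf M\succ0$, and its associated $\mathbf q$. For $0<t<1$, let $\beta_t$ maximize $L((1-t)\mathbf p^*+t\mathbf q,\cdot)$ on $\mathcal F$. Since $\mathbf p^*$ minimizes $\omega$ and $L$ is affine in its first argument,

$$\omega(\mathbf p^*)\le(1-t)L(\mathbf p^*,\beta_t)+tL(\mathbf q,\beta_t).\tag{6}$$

As $L(\mathbf p^*,\beta_t)\le\omega(\mathbf p^*)$, this forces $L(\mathbf q,\beta_t)\ge\omega(\mathbf p^*)$. Let $t\to0$ along a sequence for which $\beta_t$ converges. By Eq. (6), the limit maximizes $L(\mathbf p^*,\cdot)$, so it is $\beta$. Hence $L(\mathbf q,\beta)\ge\omega(\mathbf p^*)$.

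Finally, Eq. (5) now gives $L(\mathbf p,\alpha)\ge\omega(\mathbf p^*)\ge L(\mathbf p^*,\alpha)$. Using $\sum_i(p_i-p_i^*)=0$, we obtain

$$0\ \ge\ L(\mathbf p^*,\alpha)-L(\mathbf p,\alpha)=\sum_i(p_i-p_i^*)\,(s_i(\alpha)-\theta).\tag{7}$$

Each summand is nonnegative, because $p_i=1$ when $s_i(\alpha)>\theta$ and $p_i=0$ when $s_i(\alpha)<\theta$. All the summands therefore vanish. ■

We can now prove the guarantee.

**Theorem 1** (Yang et al., 2015, Theorem 4). *Every output $\mathbf p$ of Algorithm 1 satisfies*

$$\frac{\omega(\mathbf p)}{\omega(\tilde{\mathbf p}^*)}\le\frac{\omega(\mathbf p)}{\omega(\mathbf p^*)}\le\frac1{1-\sigma_{\max}(\mathbf M^{-1/2}\mathbf B\mathbf M^{-1/2})},$$

*where $1/0$ is read as $+\infty$.*

**Proof.** Put $c=1-\rho\in[0,1]$. Lemma 1 and $\mathbf B\preceq\rho\mathbf M$ give

$$\mathbf M(\mathbf p)\succeq\mathbf M-\mathbf B\succeq c\,\mathbf M.$$

For every $\beta\in\mathcal F$ we have $c\beta\in\mathcal F$, so

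$$c\,L(\mathbf p,\beta)\ \le\ 2c\,\mathbf 1^\top\beta-c^2\beta^\top\mathbf M\beta\ =\ L(\mathbf p^*,c\beta)\ \le\ \omega(\mathbf p^*).\tag{8}$$

Maximizing over $\beta$ yields $c\,\omega(\mathbf p)\le\omega(\mathbf p^*)\le\omega(\tilde{\mathbf p}^*)$. ■

**Remark.** Eq. (8) explains the form of the bound. Shrinking the quadratic term by a factor $c$ raises the optimal value by at most a factor $1/c$. No multipliers are needed for the SVM constraints, because shrinking $\beta$ preserves them.

## 3. Performance guarantee for regression

Yang et al. (2015) also give an algorithm for support vector regression, without stating a guarantee for it. For responses $\mathbf y\in\mathbb R^N$ and tolerance $\varepsilon\ge0$, it is Algorithm 1 with $\tau=0$ and

$$\mathcal F=\{(\beta^+;\beta^-)\in[0,C]^{2N}:\mathbf 1^\top\beta^+=\mathbf 1^\top\beta^-\},\qquad \mathbf G_i=(\mathbf x_i;-\mathbf x_i)(\mathbf x_i;-\mathbf x_i)^\top.$$

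The linear terms $\mathbf 1^\top\beta$ in Eq. (1) and $\mathbf 1^\top\alpha$ in Eq. (3) become $\mathbf v^\top\beta$ and $\mathbf v^\top\alpha$, where $\mathbf v=(\mathbf y-\varepsilon\mathbf 1;-\mathbf y-\varepsilon\mathbf 1)$.

Here $\mathbf M$ is singular. To cover this case we use the minimax theorem (Sion, 1958): if $f$ is continuous on a product of two nonempty compact convex sets in Euclidean spaces, convex in the first variable and concave in the second, then $\min_a\max_b f(a,b)=\max_b\min_a f(a,b)$.

**Theorem 2.** *Consider Eqs. (1)–(3) with any linear coefficient $\mathbf v$, any $\tau\ge0$, any matrices $\mathbf G_i\succeq0$, and any compact convex set $\mathcal F$ containing the origin. Define $\mathbf M$ and $\mathbf B$ as in Eq. (4). If $\rho\in[0,1]$ and $\mathbf B\preceq\rho\mathbf M$, then*

$$(1-\rho)\,\omega(\mathbf p)\le\omega(\mathbf p^*)\le\omega(\tilde{\mathbf p}^*).$$

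**Proof.** The minimax theorem supplies $\beta\in\mathcal F$ with $L(\mathbf q,\beta)\ge\omega(\mathbf p^*)$ for all $\mathbf q\in\mathcal D$. This replaces the second step of the proof of Lemma 1, the only step that used $\mathbf M\succ0$. The other two steps and the proof of Theorem 1 apply unchanged, with $\mathbf v$ as the linear coefficient. ■

**Remark.** A value $\rho<1$ is available exactly when the range of $\mathbf B$ lies in that of $\mathbf M-\mathbf B$. For regression with $\tau=0$, this requires each tied feature with $p_j^*>0$ to lie in the span of the features scoring above $\theta$.

## 4. Examples on synthetic datasets

We return to classification and examine whether the statement of Theorem 1 can be changed.

### 4.1. Sharpness of the constant

The first example uses duplicated features and an unfavorable choice among ties.

**Proposition 1.** *For every $r\in(0,1)$ and every integer $n\ge2$, there are an instance with $\rho=r$ and an output $\mathbf p$ of Algorithm 1 such that*

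$$\frac{\omega(\mathbf p)}{\omega(\tilde{\mathbf p}^*)}\ge\frac{1-1/n}{1-\rho}.$$

The construction is given in Appendix A. It shows that no smaller function of $\rho$ alone bounds the ratio for all outputs.

### 4.2. Necessity of the label factor

The second example justifies the definition of $\mathbf B$ in Eq. (4).

**Proposition 2.** *If $\mathbf B$ is replaced by $\mathbf B_0=\sum_{j\in\mathcal B}p_j^*\mathbf K_j$, then there is an instance on which the bound for $\omega(\mathbf p)/\omega(\tilde{\mathbf p}^*)$ is finite and positive but fails for every output of Algorithm 1.*

The calculation is given in Appendix B.

## 5. Conclusion

The guarantee for non-monotonic feature selection rests on two facts: rounding affects only tied features, and the SVM feasible set is closed under shrinking toward the origin. Using them directly gives an elementary proof with the original constant, which is sharp. The same reasoning covers singular kernels and regression.

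The sharpness example depends on how ties are broken. A natural next question is how much a careful choice within $\mathcal B$ can improve the guarantee.

## Appendix A. Proof of Proposition 1

Both examples use the following observations, with $\tau>0$.

(i) If $\mathbf a\in\mathcal F$ and $\mathbf M(\mathbf q)\mathbf a=\mathbf 1$, then $\mathbf a$ is the unique maximizer of $L(\mathbf q,\cdot)$, and $\omega(\mathbf q)=\mathbf 1^\top\mathbf a$.

(ii) Suppose also that $\mathbf q$ maximizes $\sum_iq_is_i(\mathbf a)$ over $\mathcal D$. Then $\omega(\mathbf q')\ge L(\mathbf q',\mathbf a)\ge\omega(\mathbf q)$ for all $\mathbf q'\in\mathcal D$, so we may take $\mathbf p^*=\mathbf q$. Moreover, Eq. (7) holds with equality, so $L(\mathbf p^*,\alpha)=\omega(\mathbf p^*)$. Hence Algorithm 1 computes $\alpha=\mathbf a$.

**Proof.** Set $\tau=2(1-r)/r$, $C=1/\tau$ and $m=n$. Take $n$ pairs of examples, each pair containing both labels. Let $\mathbf z_k\in\{0,1\}^{2n}$ indicate the $k$th pair. The $n^2$ features consist of $n$ copies of each $\mathbf z_k\circ\mathbf y$.

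Uniform weights $1/n$ give the matrix $\tau\mathbf I+\sum_k\mathbf z_k\mathbf z_k^\top$, which maps $\mathbf a=\mathbf 1/(\tau+2)\in\mathcal F$ to $\mathbf 1$. All scores at $\mathbf a$ are equal. By (ii), the uniform weights are optimal and every feature is tied. Thus $\mathbf B=\sum_k\mathbf z_k\mathbf z_k^\top$ and $\rho=2/(\tau+2)=r$. Selecting one copy for each $k$ gives the same matrix as the uniform weights, so $\omega(\tilde{\mathbf p}^*)=2n/(\tau+2)$.

Algorithm 1 may instead select all $n$ copies of $\mathbf z_1\circ\mathbf y$. Apply (i) to the vector with entries $1/(\tau+2n)$ on the first pair and $1/\tau$ elsewhere. This gives $\omega(\mathbf p)\ge2(n-1)/\tau$. The ratio is therefore at least

$$\Big(1-\frac1n\Big)\frac{\tau+2}{\tau}=\frac{1-1/n}{1-\rho}.\qquad\blacksquare$$

## Appendix B. Proof of Proposition 2

**Proof.** Set $N=4$, $\tau=4$, $C=1$, $m=5$ and

$$\mathbf y=(1,1,-1,-1)^\top,\qquad\mathbf u=(1,-1,1,-1)^\top,\qquad\mathbf w=\mathbf y\circ\mathbf u.$$

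Write $[\mathbf z]=\mathbf z\mathbf z^\top$. The vectors $\mathbf 1,\mathbf y,\mathbf u,\mathbf w$ are orthogonal, and $4\mathbf I=[\mathbf 1]+[\mathbf y]+[\mathbf u]+[\mathbf w]$. Take the seven features

$$\mathbf x_{1,2}=\mathbf y\pm\mathbf u,\qquad\mathbf x_{3,4}=2\mathbf y\pm10\cdot\mathbf 1,\qquad\mathbf x_{5,6}=2\mathbf y\pm10\mathbf w,\qquad\mathbf x_7=0.8\,\mathbf y.$$

The weights $\mathbf p^*=(\tfrac12,\tfrac12,1,1,1,1,0)$ give

$$\mathbf M=18[\mathbf 1]+2[\mathbf w]+201[\mathbf y]+201[\mathbf u].$$

For $\mathbf a=\mathbf 1/72\in\mathcal F$ we have $\mathbf M\mathbf a=\mathbf 1$, and the scores are $(1,1,4,4,4,4,0.64)/324$. By (ii), $\mathbf p^*$ is optimal and $\mathcal B=\{1,2\}$. Thus $\mathbf B_0=[\mathbf y]+[\mathbf u]$ and $\sigma_{\max}(\mathbf M^{-1/2}\mathbf B_0\mathbf M^{-1/2})=1/201$. The altered bound is $1.005$.

Algorithm 1 selects features $3,\dots,6$ and one of features $1,2$, so

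$$\mathbf M(\mathbf p)=\mathbf M\pm(\mathbf 1\mathbf w^\top+\mathbf w\mathbf 1^\top).$$

Applying (i) to $(2\cdot\mathbf 1\mp\mathbf w)/140$ gives $\omega(\mathbf p)=1/17.5$ in both cases.

Selecting features $3,\dots,7$ instead gives the matrix $17.64[\mathbf 1]+[\mathbf w]+201[\mathbf y]+201[\mathbf u]$. By (i), its objective value is $1/17.64$. Therefore

$$\frac{\omega(\mathbf p)}{\omega(\tilde{\mathbf p}^*)}\ge\frac{17.64}{17.5}=1.008>1.005.\qquad\blacksquare$$

## References

Bertsimas, D., Pauphilet, J., & Van Parys, B. (2020). Sparse regression: Scalable algorithms and empirical performance. *Statistical Science*, *35*(4), 555–578.

Danskin, J. M. (1966). The theory of max-min, with applications. *SIAM Journal on Applied Mathematics*, *14*(4), 641–664.

Gai, K., Chen, G., & Zhang, C. (2010). Learning kernels with radiuses of minimum enclosing balls. In *NIPS'10*.

Karlin, S. (1959). *Mathematical methods and theory in games, programming, and economics*. Addison-Wesley.

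Ogryczak, W., & Tamir, A. (2003). Minimizing the sum of the $k$ largest functions in linear time. *Information Processing Letters*, *85*(3), 117–122.

Paul, S., Magdon-Ismail, M., & Drineas, P. (2014). Feature selection for linear SVM with provable guarantees. arXiv:1406.0167.

Pilanci, M., Wainwright, M. J., & El Ghaoui, L. (2015). Sparse learning via Boolean relaxations. *Mathematical Programming*, *151*, 63–87.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics*, *8*, 171–176.

Xu, Z., Jin, R., Ye, J., Lyu, M. R., & King, I. (2009). Non-monotonic feature selection. In *ICML'09* (pp. 1145–1152).

Yang, H., Xu, Z., Lyu, M. R., & King, I. (2015). Budget constrained non-monotonic feature selection. *Neural Networks*, *71*, 214–224.

Yi, S., & Li, Y. (2026). Relax-and-sparsify approximation algorithms for sparse ridge regression. arXiv:2611.19738.
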